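\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}

\newcommand{\setR}{\mathcal{R}}
\newcommand{\setC}{\mathcal{C}}

\title{A Short Proof of the Existence of Equilibria\\ in Marbach's Model of Information Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Marbach's model of information communities, in which a uniform continuum of agents on a circle produces and consumes content. Its main theorem says that, under monotonicity and regularity assumptions on the agents' interests and abilities, and for a small enough cost of reading, there is a Nash equilibrium that splits the circle into equal intervals. In this equilibrium every agent produces a single content type and obtains positive utilities. We give a short, self-contained proof of the full statement. The proof folds the circle onto one of the intervals. Folding does not increase distances, and this one fact rules out deviations by producers and by consumers alike.
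\end{abstract}

\section{Introduction}

People who exchange information tend to gather in communities with related interests. Marbach~\cite{marbach} proposed a game that explains how such communities can sustain themselves. Topics are points on a circle, and every agent has a favorite topic. The agent's interest in a topic, and its ability to write about it, fall off with the distance from that favorite. Each agent decides where to read, where to write, and what to write about.

The main theorem of~\cite{marbach} (Propositions~1 and~2 there) concerns a uniform population that satisfies Assumptions~\ref{ass:fg}--\ref{ass:c} below. It states that some partition of the circle into equal intervals is a Nash equilibrium, and it identifies what each agent produces. The original proof is spread over eight appendices with 26 lemmas. It applies the implicit function theorem to the topic that a producer chooses, bounds the derivative of this choice, and inverts it to obtain the density of the content supply. It then differentiates both utilities, in order to show that the value of a community falls with the distance from its center.

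An equilibrium requires less than this. An agent only has to compare its own interval with finitely many congruent copies, and we make this comparison directly. Cut the circle into an even number of equal intervals, and fold it like an accordion onto the interval of a given agent. The agent stays where it is, every other community lands exactly on the agent's own, and no distance grows. Whatever the agent could read or write elsewhere is therefore matched by something at least as good at home.

In summary, our contribution is a proof of the whole theorem, including the uniqueness of each producer's topic, from two elementary lemmas. It uses no result of~\cite{marbach}, and it never differentiates the interest function or the ability function.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:content}--\ref{sec:nash} recall the model, and Section~\ref{sec:results} states and discusses the result. The complete proof is in the appendix.

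\section{Related Work}\label{sec:related}

The model, the theorem and the candidate equilibrium are due to Marbach~\cite{marbach}. We also keep three easy ideas from his proof: short intervals give positive utilities, the concavity of the demand on an interval makes the best topic unique, and linear utilities are maximized by spending the whole budget on one best option. The new part is the comparison between communities, which is where the difficulty of the original proof lies.

Later papers treat variants of the model. Carrington and Marbach~\cite{carrington} characterize a family of interval equilibria when interest is a truncated linear function and ability is constant. Li, Carrington and Marbach~\cite{li} restate these results and study the stability of the equilibria. In that setting all producers of a community choose its midpoint, which does not happen under the assumptions considered here. Marbach~\cite{discrete} obtains approximate equilibria for finite populations, building on the results for the continuous model. We know of no proof of the theorem under its original assumptions other than the one in~\cite{marbach}.

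The geometric tool is classical. Our map is the one-dimensional case of folding a space onto a chamber of a reflection group, and maps that are non-expansive and piecewise isometric are studied as \emph{foldings} by Lawrence and Spingarn~\cite{lawrence}. Moving points to the same side of a mirror in order to increase a decreasing function of their distance is the idea behind polarization; see Baernstein and Taylor~\cite{baernstein} and the notes of Burchard~\cite{burchard}. We claim only the application of this idea to the present game.

\section{Content Production and Consumption}\label{sec:content}

The content space is the circle $\setR=[-L,L)$, $L>0$, with the metric
$$d(x,y)=\min\{|x-y|,\,2L-|x-y|\}.$$
An agent is identified with its center of interest $y\in\setR$. Its interest in content of type $x$, and its ability to produce such content, are
$$p(x|y)=f(d(x,y))\qquad\text{and}\qquad q(x|y)=g(d(x,y)).$$
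The assumptions, here and in Section~\ref{sec:nash}, are those of~\cite{marbach}.

\begin{assumption}\label{ass:fg}
Both $f$ and $g$ map $[0,L]$ to $[0,1]$. The function $f$ is of class $C^2$ and strictly decreasing, and $f''<0$ on $[0,b]$ for some $b\in(0,L]$. The function $g$ is non-increasing, satisfies $g(0)>0$ and $g'(0)=0$, and on its support is strictly concave and of class $C^2$.
\end{assumption}

\begin{assumption}\label{ass:agents}
Consumers and producers each have constant density $1$ on $\setR$.
\end{assumption}

\section{Information Communities}

A community $C=(C_d,C_s)$ has a set $C_d\subseteq\setR$ of consumers and a set $C_s\subseteq\setR$ of producers. A consumer $y$ gives it a fraction $\alpha_C(y)\ge0$ of its time. A producer $y$ supplies it with content at rates $\beta_C(\cdot|y)$. This is a finite non-negative measure on $\setR$, which we write as a density, with $\delta$ for a Dirac mass. The demand function and the total attention of $C$ are
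$$P_C(x)=\int_{C_d}\alpha_C(z)p(x|z)\,dz\qquad\text{and}\qquad \alpha_C=\int_{C_d}\alpha_C(z)\,dz.$$

Reading an item costs $c\ge0$. For any agent $y\in\setR$, a unit of reading time in $C$, and a unit of production of type $x$ in $C$, are worth respectively
\begin{align}
D_C(y)&=\int_{C_s}\int_{\setR}\beta_C(x|z)\big[q(x|z)p(x|y)-c\big]\,dx\,dz,\label{eq:D}\\
S_C(x|y)&=\int_{C_d}\alpha_C(z)\big[q(x|y)p(x|z)-c\big]\,dz=q(x|y)P_C(x)-\alpha_Cc.\label{eq:S}
\end{align}
In this notation, the utility rates for consumption and production of~\cite[Eq.~(1) and~(2)]{marbach} are
$$U^{(d)}_C(y)=\alpha_C(y)D_C(y)\qquad\text{and}\qquad U^{(s)}_C(y)=\int_{\setR}\beta_C(x|y)S_C(x|y)\,dx.$$

\section{Community Structure and Nash Equilibrium}\label{sec:nash}

A \emph{community structure} is a set $\setC$ of communities together with allocations for all agents, where $\alpha_C(y)$ is non-zero exactly for $y\in C_d$ and $\beta_C(\cdot|y)$ is non-zero exactly for $y\in C_s$. For given constants $0<E_p\le1$ and $E_q>0$, each agent obeys the budgets
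\begin{equation}\label{eq:budget}
\sum_{C\in\setC}\alpha_C(y)\le E_p,\qquad \sum_{C\in\setC}\int_{\setR}\beta_C(x|y)\,dx\le E_q.
\end{equation}
The structure is \emph{covering} if every agent consumes in some community and produces in some community.

The structure is a \emph{Nash equilibrium} if the allocations of every agent $y\in\setR$ maximize $\sum_C U^{(d)}_C(y)$ and $\sum_C U^{(s)}_C(y)$ subject to~\eqref{eq:budget}. A deviating agent may use any communities in $\setC$ and any content types in $\setR$. It has no mass, so the functions $D_C$ and $S_C$ stay fixed.

\begin{assumption}\label{ass:c}
The cost satisfies $c<f(0)g(0)$.
\end{assumption}

\section{Results}\label{sec:results}

\subsection{Existence of a Nash Equilibrium}

We prove the following two statements, which carry the same numbers in~\cite{marbach}.

\begin{prop}\label{prop:existence}
Under Assumptions~\ref{ass:fg}--\ref{ass:c}, some covering community structure is a Nash equilibrium.
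\end{prop}

The second statement describes such an equilibrium, and so implies the first.

\begin{prop}\label{prop:nash}
Under Assumptions~\ref{ass:fg}--\ref{ass:c} there is a Nash equilibrium, with communities $\setC^*$ and allocations $\alpha^*_C$, $\beta^*_C$, in which
\begin{enumerate}
\item[(a)] every $C\in\setC^*$ has $C_d=C_s=I_C$ for an interval $I_C$;
\item[(b)] the intervals $I_C$ are pairwise disjoint and cover $\setR$;
\item[(c)] they have a common length $2L_I$, with $0<2L_I<\min\{b,L\}$.
\end{enumerate}
Moreover, for every $C\in\setC^*$ and every $y\in I_C$,
\begin{enumerate}
\item[(d)] $\alpha^*_C(y)=E_p$;
\item[(e)] $\beta^*_C(x|y)=E_q\,\delta(x-x^*(y))$, where $x^*(y)$ is the unique maximizer of $q(x|y)P_C(x)$ over $x\in\setR$;
\item[(f)] $U^{(d)}_C(y)>0$ and $U^{(s)}_C(y)>0$.
\end{enumerate}
\end{prop}

The proof is given in Appendices~\ref{app:cells}--\ref{app:nash}.

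\subsection{Discussion}

The three remarks below are not needed for the proof.

First, the proof uses only part of Assumption~\ref{ass:fg}. It is enough that $f$ is continuous and strictly decreasing, and that $g$ is non-increasing on $[0,L]$ and continuous and concave near $0$. In (c), $b$ can then be any positive number.

Second, we use an even number of intervals only for convenience. The same proof applies to an odd number $K\ge3$ of intervals whose length $\ell=2L/K$ satisfies~\eqref{eq:ell}. Each step involves at most two intervals $I$ and $J$, so the fold may depend on this pair and needs to be isometric only on these two. To obtain such a map, shrink a third interval to a point, which increases no distance, and then fold the resulting circle of $K-1$ intervals onto $I$.

Third, we never show that the value of a community is monotone in the distance from its center. That property is delicate. Lemma~18 of~\cite[Appendix~G]{marbach} asserts that $\Phi(y)=\int p(x|y)Q(x)\,dx$ decreases on $(0,L)$ whenever the supply $Q\ge0$ is even, has a short interval $[-a,a]$ as its support, and is continuous there. Take $L=1$, $f(r)=1-r^2$, and $Q(x)=|x|$ on $[-a,a]$, with $0<a<1/2$. For $|x|\le a$ and $0\le t\le a$ we have $p(x|1-t)=2|x+t|-(x+t)^2$, and hence
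$$\Phi(1-t)-\Phi(1)=\tfrac23t^3-a^2t^2.$$
This is negative for small $t>0$, so the lemma fails in its stated generality. We do not claim that this $Q$ arises in an equilibrium, and our proof shows that Proposition~\ref{prop:nash} is unaffected.

\section{Conclusions}

Under Assumptions~\ref{ass:fg}--\ref{ass:c}, short equal intervals form an equilibrium because all of them can be folded onto any one without increasing a distance. The finer properties of demand, supply and utility studied in Propositions~3--9 of~\cite{marbach} are separate statements, which we neither use nor set out to prove. Folding relies on the communities being congruent, so it does not address the question in~\cite{marbach} of whether communities of different sizes can coexist in an equilibrium.

\appendix

\section{Choice of the Communities}\label{app:cells}

The functions $f$ and $g$ are continuous at $0$. By Assumption~\ref{ass:c} we can therefore choose an integer $n$ so large that $\ell=L/n$ satisfies
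\begin{equation}\label{eq:ell}
\ell<\min\{b,L\}\qquad\text{and}\qquad f(\ell)g(\ell)>c.
\end{equation}
Then $f$ and $g$ are positive on $[0,\ell]$. In particular $[0,\ell]$ lies in the support of $g$, so $g$ is continuous and concave there.

We call the $2n$ intervals $[k\ell,(k+1)\ell)$, $-n\le k<n$, \emph{cells}, and write $\bar I$ for the closure of a cell $I$. We identify $I$ with the community $(I,I)$, and let every agent spend all its reading time $E_p$ in its own cell. Thus
$$P_I(x)=E_p\int_I p(x|z)\,dz\qquad\text{and}\qquad\alpha_I=E_p\ell.$$

\section{Properties of the Folding Map}

Fix a cell $I$, and rotate the circle by a multiple of $\ell$ so that $\bar I=[0,\ell]$. Let $Z\subset\setR$ be the set of even multiples of $\ell$, which is well defined because the circle has length $2n\ell$. The \emph{fold} onto $I$ is the map
$$\pi:\setR\to\bar I,\qquad \pi x=d(x,Z).$$
On $[k\ell,(k+1)\ell]$ it equals $x-k\ell$ for even $k$, and $(k+1)\ell-x$ for odd $k$. Hence $\pi$ is the identity on $\bar I$, and it maps every closed cell isometrically onto $\bar I$. By the triangle inequality,
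\begin{equation}\label{eq:fold}
d(\pi x,\pi y)=|d(x,Z)-d(y,Z)|\le d(x,y),\qquad x,y\in\setR.
\end{equation}

\begin{lemma}\label{lemma:fold}
For every cell $J$ and all $x,y\in\setR$,
$$p(x|y)\le p(\pi x|\pi y),\qquad q(x|y)\le q(\pi x|\pi y),\qquad P_J(x)\le P_I(\pi x),$$
with equality in all three if $x,y\in\bar J$. Moreover, $P_I(x)<P_I(\pi x)$ if $x\notin\bar I$.
\end{lemma}

\begin{proof}
The first two inequalities follow from~\eqref{eq:fold}, since $f$ and $g$ are non-increasing. The third follows by integrating the first over $y\in J$ and substituting $z=\pi y$. The equality case holds because $\pi$ is an isometry on $\bar J$.

Now let $x\notin\bar I$. The continuous function $z\mapsto p(\pi x|z)-p(x|z)$ is non-negative on $\bar I$, and at $z=\pi x$ it equals $f(0)-f(d(x,\pi x))>0$. Its integral over $I$ is therefore positive.
\end{proof}

\section{Optimal Content Production}

\begin{lemma}\label{lemma:xs}
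For every cell $I$ and every $y\in\bar I$, the function $x\mapsto q(x|y)P_I(x)$ has a unique maximizer $x^*_I(y)$ on $\setR$. This maximizer lies in $\bar I$ and is continuous in $y$. If $\pi$ is the fold onto $I$ and $J$ is any cell, then
\begin{equation}\label{eq:commute}
\pi\big(x^*_J(z)\big)=x^*_I(\pi z),\qquad z\in\bar J.
\end{equation}
\end{lemma}

\begin{proof}
If $x\notin\bar I$, then Lemma~\ref{lemma:fold} and $q(\pi x|y)\ge g(\ell)>0$ give
$$q(x|y)P_I(x)<q(\pi x|y)P_I(\pi x).$$
So it suffices to maximize over $\bar I=[0,\ell]$, where
$$q(x|y)=g(|x-y|)\qquad\text{and}\qquad P_I(x)=E_p\int_0^xf(r)\,dr+E_p\int_0^{\ell-x}f(r)\,dr.$$
Both factors are positive and continuous for $x,y\in\bar I$. The first is concave in $x$, because $g$ is concave and non-increasing on $[0,\ell]$. The second is strictly concave, because its derivative $E_p[f(x)-f(\ell-x)]$ is strictly decreasing. The logarithm of the product is thus continuous and strictly concave on $\bar I$, and has exactly one maximizer.

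If $y_m\to y$ in $\bar I$, then by continuity every limit point of $x^*_I(y_m)$ is a maximizer for $y$, and so equals $x^*_I(y)$. As $\bar I$ is compact, $x^*_I$ is continuous.

Finally, Lemma~\ref{lemma:fold} gives $q(x|z)P_J(x)=q(\pi x|\pi z)P_I(\pi x)$ for $x,z\in\bar J$. The bijection $\pi:\bar J\to\bar I$ therefore carries the maximizer for $z$ to the maximizer for $\pi z$, which is~\eqref{eq:commute}.
\end{proof}

\section{Proof of Proposition~\ref{prop:nash}}\label{app:nash}

Let $\setC^*$ be the set of cells, with the reading times of Appendix~\ref{app:cells}. Let each agent $y$ produce only in its own cell $I$, at the rates $\beta^*_I(x|y)=E_q\,\delta(x-x^*_I(y))$. Then (a)--(e) hold with $2L_I=\ell$, and the integrals~\eqref{eq:D} exist because each $x^*_I$ is continuous.

Fix a cell $I$ and an agent $y\in I$. Let $\pi$ be the fold onto $I$, so that $\pi y=y$, and let $J$ be any cell.

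\medskip\noindent\emph{Positive utilities.}
All members of $I$, and all content types that they produce, lie in $\bar I$ and hence within distance $\ell$ of each other. For these points the brackets in~\eqref{eq:D} and~\eqref{eq:S} are at least $g(\ell)f(\ell)-c>0$. Thus $D_I(y)>0$ and $S_I(x^*_I(y)|y)>0$, which gives (f).

\medskip\noindent\emph{Production.}
Since $\alpha_J=\alpha_I$, Lemma~\ref{lemma:fold} and the definition of $x^*_I(y)$ give
$$S_J(x|y)\le S_I(\pi x|y)\le S_I(x^*_I(y)|y),\qquad x\in\setR.$$

\medskip\noindent\emph{Consumption.}
By Lemma~\ref{lemma:fold} and~\eqref{eq:commute},
\begin{align*}
D_J(y)&=E_q\int_J\Big[q\big(x^*_J(z)|z\big)\,p\big(x^*_J(z)|y\big)-c\Big]dz\\
&\le E_q\int_J\Big[q\big(x^*_I(\pi z)|\pi z\big)\,p\big(x^*_I(\pi z)|y\big)-c\Big]dz=D_I(y),
\end{align*}
where the last equality holds because $\pi$ maps $\bar J$ isometrically onto $\bar I$.

\medskip
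So no unit of reading is worth more to $y$ than $D_I(y)$, and no unit of production is worth more than $S_I(x^*_I(y)|y)$. Both numbers are positive. Under the budgets~\eqref{eq:budget}, the total utility rates of $y$ are therefore at most $E_pD_I(y)$ and $E_qS_I(x^*_I(y)|y)$, and the prescribed allocations attain these bounds. The structure is a Nash equilibrium, which proves Proposition~\ref{prop:nash} and with it Proposition~\ref{prop:existence}. \qed

\end{document}
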